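\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\tT}{\mathrm T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\dist}{dist}

\title{On the Convergence of Weiszfeld's Algorithm for Robust PCA\\ with Linear and Affine Subspaces of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common robust variant of principal component analysis (PCA) asks for a $K$-dimensional subspace with the smallest sum of Euclidean distances from given data points. The energy is not differentiable at the anchor subspaces, those that contain a data point. For lines through the origin there are finitely many anchors, and Neumayer, Nimmer, Setzer and Steidl proved that a Weiszfeld-like algorithm converges to a critical point. For $K\ge2$ the anchors form a continuum, and convergence towards them remained open. We extend the algorithm and its convergence theorem to every $K$, and to affine subspaces with unknown offset. From every initialization the iterates have finite length and converge to a critical point, at least at a polynomial rate. There is no smoothing and no step size parameter, and the data need only have full rank. For linear subspaces we also show that almost every initialization never meets an anchor, so that the result applies to the unmodified $R_1$-PCA iteration. If in addition the data are generic, this iteration converges linearly to a strict local minimizer from almost every initialization.
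\end{abstract}

\section{Introduction}

Given $y_1,\dots,y_N\in\R^d$, principal component analysis (PCA) computes the $K$-dimensional subspace for which the sum of squared distances from the data is smallest. Because of the squares, a few outliers can dominate the result. A natural remedy is to minimize instead
\begin{equation}\label{E}
E(L):=\sum_{i=1}^N\min_{x\in L}\|y_i-x\|
\end{equation}
over linear or affine subspaces $L$ of dimension $K$. This energy is non-convex. It is also non-differentiable on the \emph{anchor set} $\cA$ of all subspaces that contain a data point.

Ding et al.\ \cite{Ding} proposed a reweighted power iteration for \eqref{E}, known as $R_1$-PCA. For lines through the origin, Neumayer, Nimmer, Setzer and Steidl \cite{NNSS1} supplemented it by a step at the anchors and proved that the whole sequence of iterates converges to a critical point. In \cite{NNSS2} the same authors treated linear subspaces of arbitrary dimension. They obtained convergence to a critical point if some accumulation point is not an anchor, and explicitly left open the case that all accumulation points are anchors. This case matters: if the inliers lie exactly in a subspace, then the desired limit is an anchor. Both papers keep the offset fixed, although the usual choice, the geometric median, is in general not optimal \cite[Sect.~5]{NNSS1}.

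Other convergence results change the energy or restrict the data. Lerman and Maunu \cite{LM} apply iteratively reweighted least squares to a smoothed energy and show that the iterates approach a stationary point, or a continuum of stationary points, of that energy. With dynamic smoothing, Lerman, Li, Maunu and Zhang \cite{LLMZ} prove linear convergence to a subspace containing the inliers, globally in the linear and locally in the affine case, under conditions on inliers and outliers. Luo, Wang and Liu \cite{LWL} establish stationarity of the accumulation points of a reweighted method for a related distributionally robust model. For hyperplanes there are also methods that solve a non-smooth convex problem in every step \cite{SW,CDMS}.

In this paper we settle the case left open in \cite{NNSS2} and let the offset vary as well. We give one parameter-free algorithm for linear and affine subspaces of all dimensions, which for lines through the origin is exactly the algorithm of \cite{NNSS1}. Our main result, Theorem~\ref{main}, states that its iterates always have finite length and converge to a critical point of the unsmoothed energy \eqref{E}. We also determine the exact rate at which an anchor is approached from outside $\cA$. For linear subspaces, Theorem~\ref{generic} shows that the anchor step is almost never used, and that for generic data the limit is almost always a strict local minimizer, reached at a linear rate. The finite length at anchor limits and the last statement strengthen the theorem of \cite{NNSS1} even for $K=1$.

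\paragraph{Outline of the paper}
Section~\ref{sec:lines} recalls the algorithm for lines. Section~\ref{sec:alg} characterizes critical points and introduces the general algorithm. Its convergence is proved in Section~\ref{sec:conv}. Generic initializations and data are the topic of Section~\ref{sec:generic}, and Section~\ref{sec:concl} lists what remains open.

\section{Weiszfeld's Algorithm for Lines}\label{sec:lines}

Weiszfeld's algorithm \cite{We} for the geometric median rests on the majorization
\begin{equation}\label{maj}
\|v\|\le\frac{\|v\|^2+\|z\|^2}{2\|z\|},\qquad z\ne0,
\end{equation}
where $z$ is the current residual. If the terms with $z=0$ are left as they are, one obtains the stabilized version of Vardi and Zhang \cite{VZ}.

The algorithm of \cite{NNSS1} transfers this to lines $\R a$ with $\|a\|=1$. Let $P=I_d-aa^\tT$, $\cK=\{k:Py_k=0\}$ and
\[
C=\sum_{i\notin\cK}\frac{y_iy_i^\tT}{\|Py_i\|},\qquad G=PCa,\qquad s=a^\tT Ca,\qquad \alpha=\sum_{k\in\cK}\|y_k\|.
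\]
The direction $a$ is critical if $\|G\|\le\alpha$. Otherwise it is replaced by the normalization of
\begin{equation}\label{line}
a+s^{-1}\Big(1-\frac{\alpha}{\|G\|}\Big)G .
\end{equation}

The convergence proof \cite[Thm.~4.7]{NNSS1} uses two properties of lines. First, a connected set of anchors is a single point. Second, as in Kuhn's analysis of the geometric median \cite{Ku}, one step near an anchor multiplies the distance from it by approximately $\|G\|/\alpha$, so that non-critical anchors repel. For $K\ge2$ the first property fails. The second has no direct analogue, since several residuals may tend to zero at different speeds, and the factor for each of them depends on the relative sizes of all the others. Lemmas~\ref{loj} and~\ref{quot} will replace these two properties.

\section{Weiszfeld-like Algorithm for Subspaces}\label{sec:alg}

We treat two models simultaneously.
\begin{itemize}
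\item In the \emph{linear model}, $\cM$ is the set of linear subspaces of dimension $K$, where $1\le K<d$. The $y_i$ are nonzero and span $\R^d$, and $\sigma>0$ is the smallest eigenvalue of $\sum_iy_iy_i^\tT$.
\item In the \emph{affine model}, $\cM$ is the set of affine subspaces of dimension $K$, where $0\le K<d$. The $y_i$ lie in no affine hyperplane, and $\sigma>0$ is the smallest eigenvalue of $\sum_i(y_i-\bar y)(y_i-\bar y)^\tT$, where $\bar y$ is the mean.
\end{itemize}
Formulas are written for the affine model. In the linear model all offsets are zero, and the optimality conditions belonging to them are omitted. Matrices carry the Frobenius norm, and $\cR$ denotes the range.

We write $L=b+\cR(A)$ with $A^\tT A=I_K$ and set
\[
P:=I_d-AA^\tT,\qquad z_i=z_i(L):=P(y_i-b),\qquad t_i:=A^\tT(y_i-b),\qquad \cK(L):=\{i:z_i=0\}.
\]
Then $E(L)=\sum_i\|z_i\|>0$. Identifying $L$ with $(P,Pb)$ makes $\cM$ a closed, connected, semi-algebraic submanifold of a Euclidean space. The linear map $(P,c)\mapsto(Py_i-c)_i$ is injective. Hence
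\[
\dist(L,L'):=\Big(\sum_i\|z_i(L)-z_i(L')\|^2\Big)^{1/2}
\]
is induced by a norm on that space, and the sublevel sets of $E$ are compact.

The tangent space $T_L\cM$ consists of the pairs $X=(H,h)\in\R^{d,K}\times\R^d$ with $A^\tT H=0$ and $A^\tT h=0$. For such $X$ let
\[
L_X:=b+h+\cR(A+H),\qquad X_i:=Ht_i+h,\qquad F_L(X):=\sum_i\|z_i-X_i\| .
\]
The map $X\mapsto L_X$ parametrizes a neighborhood of $L$, and $X\mapsto(X_i)_i$ is injective. The convex function $F_L$ measures the distances to $L_X$ in directions perpendicular to $L$. For hyperplanes it is the function minimized in each step of \cite{SW}.

\begin{theorem}\label{prop}
Let $L\in\cM$.
\begin{enumerate}
\item For $X=(H,h)\in T_L\cM$ put $v_i:=z_i-X_i$, and let $P'$ and $z_i'$ be the projector and the residuals of $L_X$. Then $z_i'=P'v_i$ and
\begin{gather}
\sigma\|H\|^2\le\sum_i\|v_i-z_i'\|^2\le2F_L(X)\big(F_L(X)-E(L_X)\big),\label{gap}\\
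0\le F_L(X)-E(L_X)\le\|H\|^2F_L(X).\label{touch}
\end{gather}
\item The following are equivalent:
\begin{itemize}
\item[i)] All one-sided directional derivatives of $E$ at $L$ are non-negative.
\item[ii)] $X=0$ minimizes $F_L$.
\item[iii)] There are $u_i\in\cR(P)$ with $\|u_i\|\le1$, and $u_i=z_i/\|z_i\|$ for $i\notin\cK(L)$, such that
\begin{equation}\label{bal}
\sum_iu_it_i^\tT=0,\qquad\sum_iu_i=0 .
\end{equation}
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\Pi:=P-HA^\tT=I_d-(A+H)A^\tT$. Then $v_i=\Pi(y_i-b-h)$ and $P'\Pi=P'$, which gives $z_i'=P'v_i$. Moreover $\|\Pi-P'\|^2=\|\Pi\|^2-\|P'\|^2=\|H\|^2$. Since $v_i-z_i'=(\Pi-P')(y_i-b-h)$ and $\sum_i(y_i-b-h)(y_i-b-h)^\tT\succeq\sigma I_d$, the first inequality in \eqref{gap} follows. From $\|v_i-z_i'\|^2=\|v_i\|^2-\|z_i'\|^2$ we get
\[
0\le\|v_i\|\big(\|v_i\|-\|z_i'\|\big)\le\|v_i-z_i'\|^2\le2\|v_i\|\big(\|v_i\|-\|z_i'\|\big).
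\]
The right inequality completes the proof of \eqref{gap}. As $(A+H)^\tT(A+H)\succeq I_K$, we also have $\|v_i-z_i'\|\le\|(A+H)^\tT v_i\|=\|H^\tT v_i\|$, so the other two inequalities give \eqref{touch}.

2. By \eqref{touch}, the functions $X\mapsto E(L_X)$ and $F_L$ have the same one-sided derivatives at $0$. Since $F_L$ is convex, i) and ii) are equivalent. Condition iii) says that $0\in\partial F_L(0)$.
\end{proof}

We call $L$ a \emph{critical point} of $E$ if these conditions hold. They do not depend on the choice of $(A,b)$. For lines through the origin, iii) is the condition $\|G\|\le\alpha$.

Next we decide which terms of $F_L$ to majorize by \eqref{maj}. For $L\notin\cA$ let $\cJ(L):=\emptyset$. For $L\in\cA$ let $\cJ(L)$ be the largest set of the form $\{i:\|z_i\|\le\tau\}$, $\tau\ge0$, whose data points lie in a common element of $\cM$. In both cases $\cK(L)\subseteq\cJ(L)\ne\{1,\dots,N\}$. Define
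\[
Q_L(X):=\sum_{i\in\cJ(L)}\|z_i-X_i\|+\sum_{i\notin\cJ(L)}\frac{\|z_i-X_i\|^2+\|z_i\|^2}{2\|z_i\|},\qquad
\delta(L):=E(L)-\min_{T_L\cM}Q_L .
\]
The function $Q_L$ is convex and coercive, and $0\le Q_L(X)-F_L(X)=O(\|X\|^2)$. Hence $\delta(L)\ge0$, with equality exactly at the critical points.

\begin{algorithm}[Minimizing $E$ over $\cM$]\label{alg}
Choose $L^{(0)}\in\cM$. For $r=0,1,\dots$, stop if $L^{(r)}$ is critical. Otherwise take any minimizer $X$ of $Q_{L^{(r)}}$ and set $L^{(r+1)}:=(L^{(r)})_X$.
\end{algorithm}

\begin{remark}\label{rem}
Outside $\cA$ the step is a weighted least squares regression of the $z_i$ on the $t_i$. In the linear model it gives $H=PC_LA(A^\tT C_LA)^{-1}$, so that the new subspace is
\begin{equation}\label{ding}
T(L):=\cR(C_LA),\qquad C_L:=\sum_i\frac{y_iy_i^\tT}{\|z_i\|}.
\end{equation}
This is the $R_1$-PCA iteration studied in \cite{NNSS2}. In the affine model the new offset is the mean of the data with weights $1/\|z_i\|$, and \eqref{ding} is applied to the data centered at this offset.

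For an anchor in the linear model with $K=1$ we have $\cJ(L)=\cK(L)$ and
\[
Q_L(H)=E(L)+\alpha\|H\|-\langle G,H\rangle+\tfrac s2\|H\|^2,
\]
whose minimizer yields \eqref{line}. Thus Algorithm~\ref{alg} contains the algorithm of \cite{NNSS1}. In the same way, the affine model with $K=0$ gives the algorithm of \cite{VZ}.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

The proof of the main theorem uses three lemmas. The first bounds the step by the decrease $\Delta_r:=E(L^{(r)})-E(L^{(r+1)})$.

\begin{lemma}\label{descent}
There is a constant $c$, depending only on the data and on $E(L^{(0)})$, such that the $r$-th step $X=(H,h)$ of Algorithm~\ref{alg} satisfies
\[
\Delta_r\ge\delta(L^{(r)})>0,\qquad \|H\|^2+\sum_i\|X_i\|^2+\dist(L^{(r)},L^{(r+1)})^2\le c\,\Delta_r .
\]
\end{lemma}

\begin{proof}
Let $L=L^{(r)}$ and $E_0=E(L^{(0)})$. The first claim follows from
\[
E(L_X)\le F_L(X)\le Q_L(X)=E(L)-\delta(L).
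\]
By \eqref{gap} we then have $\sigma\|H\|^2\le\sum_i\|v_i-z_i'\|^2\le2E_0\Delta_r$. Choose $k\notin\cJ(L)$. Since $X$ minimizes $Q_L$ and $Y\mapsto Q_L(Y)-\|Y_k\|^2/(2\|z_k\|)$ is convex,
\[
\|X_k\|^2\le2\|z_k\|\big(Q_L(0)-Q_L(X)\big)\le2E_0\Delta_r .
\]
It remains to use $X_i=X_k+HA^\tT(y_i-y_k)$ and $z_i-z_i'=X_i+(v_i-z_i')$.
\end{proof}

The usual Kurdyka--\L ojasiewicz argument \cite{ABS} requires a subgradient that is bounded by a multiple of the step. Near $\cA$ the weights blow up and this bound is lost. We therefore prove a \L ojasiewicz inequality for $\delta$ itself, adapting the curve argument of Kurdyka \cite{Kur}. We use three standard facts \cite{BCR}. Sets defined by first-order formulas over $\R$ are semi-algebraic. A semi-algebraic family of non-empty sets has a semi-algebraic selection. A bounded semi-algebraic function of $s\in(0,\varepsilon)$ is, for small $s$, a convergent power series in $s^{1/p}$ for some positive integer $p$.

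\begin{lemma}\label{loj}
For every $\hat E\ge\min E$ there are $c,\varepsilon>0$ and an integer $p\ge2$ such that
\[
\delta(L)\ge c\,\big(E(L)-\hat E\big)^{2-1/p}\qquad\text{whenever }0<E(L)-\hat E<\varepsilon .
\]
\end{lemma}

\begin{proof}
We may assume $\hat E<\sup E$. The function $\delta$ is semi-algebraic, and so is $\psi(s):=\inf\{\delta(L):E(L)=\hat E+s\}$. For small $s>0$ choose a semi-algebraic curve $L(s)$ with
\[
E(L(s))=\hat E+s,\qquad\delta(L(s))\le\psi(s)+s^2 .
\]
Represent it by $P(s)$ and an offset $b(s)\in\cR(P(s))$. Both are bounded, hence power series in $s^{1/p}$, and we may take $p\ge2$. Each residual $z_i(s)$ either vanishes identically for small $s$ or has exact order $s^{k/p}$ for some integer $k\ge0$. In the second case $\dot z_i=O(s^{\max(k,1)/p-1})$. Summing over the indices of the second kind, we obtain for some $c_1>0$
\[
\sum_i\frac{\langle z_i,\dot z_i\rangle}{\|z_i\|}=\frac{\mathrm d}{\mathrm ds}E(L(s))=1,\qquad
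\sum_i\frac{\|\dot z_i\|^2}{\|z_i\|}\le c_1s^{1/p-2}.
\]
Since $P\dot PP=0$, the tangent vector $X:=(P\dot PA,-P\dot b)$ at $L(s)$ satisfies $X_i=P\dot z_i$. The indices of the first kind therefore contribute nothing to $Q_{L(s)}(\lambda X)$, and \eqref{maj} gives
\[
Q_{L(s)}(\lambda X)\le E(L(s))-\lambda+\tfrac12c_1\lambda^2s^{1/p-2}.
\]
Minimizing over $\lambda$ yields $\delta(L(s))\ge s^{2-1/p}/(2c_1)$. Thus $\psi(s)\ge s^{2-1/p}/(4c_1)$ for small $s$.
\end{proof}

The third lemma will supply the vectors $u_i$ in \eqref{bal} for the residuals that vanish in the limit. It assumes nothing about the speed of convergence.

\begin{lemma}\label{quot}
Let $\cI$ be a finite set, $Z\subseteq(\R^d)^{\cI}$ a linear subspace, and $\{z^r\}_r\subset Z$ a sequence with $z_i^r\ne0$ for all $i$ and $r$. Define
\[
q_i^r:=\frac{z_i^{r+1}}{\|z_i^r\|},\qquad i\in\cI .
\]
If $\langle q^r,z\rangle$ converges for every $z\in Z$, then $\{q^r\}_r$ converges.
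\end{lemma}

\begin{proof}
For $\emptyset\ne R\subseteq\cI$ we write $z_R:=(z_i)_{i\in R}$ and
\[
Z_R:=\{z_R:z\in Z\},\qquad|z_R|:=\sum_{i\in R}\|z_i\|,\qquad V_R^r:=\frac{\langle q_R^r,z_R^r\rangle}{|z_R^r|}.
\]
It suffices to find \emph{one} index $i$ for which $q_i^r$ converges. Indeed, the hypothesis then holds for $Z_{\cI\setminus\{i\}}$, and we conclude by induction on $n:=\#\cI$.

\smallskip
\textbf{Step 1: Boundedness.} We use a sign argument of Stewart \cite{St}. Suppose that $\|q^r\|\to\infty$ and $q^r/\|q^r\|\to q$ along a subsequence. Then $q\ne0$ and $q\perp Z$. For large $r$ in the subsequence, $\langle q_i,q_i^r\rangle>0$ whenever $q_i\ne0$. Hence
\begin{equation}\label{sign}
\langle q,z^{r+1}\rangle=\sum_i\|z_i^r\|\langle q_i,q_i^r\rangle>0,
\end{equation}
a contradiction. So $\{q^r\}_r$ and all $\{V_R^r\}_r$ are bounded.

Let $\Omega$ be the set of accumulation points of $\{q^r\}_r$. The functional $\ell(z):=\langle q,z\rangle$ on $Z$ is the same for all $q\in\Omega$. Consequently,
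\begin{equation}\label{same}
q,q'\in\Omega\text{ and }q=q'\text{ outside }R\quad\Longrightarrow\quad\langle q_R,\zeta\rangle=\langle q'_R,\zeta\rangle\text{ for all }\zeta\in Z_R .
\end{equation}
If $\ell=0$, the argument in \eqref{sign} shows that $\Omega=\{0\}$, and we are done. From now on let $\ell\ne0$, so that $0\notin\Omega$.

\smallskip
\textbf{Step 2: We have $\limsup_rV_{\cI}^r>0$.} If $q^r\to q$ along a subsequence, then for large $r$ in it
\[
\ell(z^{r+1})\ge\tfrac12\sum_i\|z_i^r\|\|q_i\|^2\ge\tfrac12\min_{q_i\ne0}\|q_i\|\cdot|\ell(z^r)| .
\]
Every subsequence contains such a subsequence. Hence $\ell(z^r)>0$ for large $r$ and $\liminf_r\ell(z^{r+1})/\ell(z^r)>0$. Thus $\ell(z^r)$, and with it $|z^r|$, decays at most geometrically, so that $|z^{r+1}|/|z^r|$ does not tend to zero. The claim follows, since by the Cauchy--Schwarz inequality
\[
\frac{|z^{r+1}|}{|z^r|}\le\frac{\langle q^r,z^{r+1}\rangle}{|z^{r+1}|}=\frac{\ell(z^{r+1})}{|z^{r+1}|}+o(1)=V_{\cI}^{r+1}+o(1).
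\]

\smallskip
\textbf{Step 3: Equilibria.} Call $(R,q,\zeta)$ an \emph{equilibrium with rate} $\lambda>0$ if $q\in\Omega$, $\zeta\in Z_R$, $|\zeta|=1$ and $\|\zeta_i\|q_i=\lambda\zeta_i$ for all $i\in R$. Its support is $\{i\in R:\zeta_i\ne0\}$. We need two facts.
\begin{itemize}
\item[(a)] The rate and the values of $q$ on the support are determined by $R$, the support, and the values of $q$ outside $R$.
\item[(b)] Suppose that along a subsequence $q^r\to q$, $q^{r+1}\to q'$, $z_R^r/|z_R^r|\to\zeta$, $V_R^r\to\lambda>0$ and $V_R^{r+1}\to\lambda'\le\lambda$, where $q=q'$ outside $R$. Then $\lambda'=\lambda$, and $(R,q,\zeta)$ is an equilibrium with rate $\lambda$.
\end{itemize}
For (a), let $(R,q,\zeta)$ and $(R,q',\zeta')$ be equilibria with rates $\lambda,\lambda'$, with the same support, and with $q=q'$ outside $R$. By \eqref{same}, $\lambda=\langle q_R,\zeta\rangle=\langle q_R',\zeta\rangle\le\lambda'$. By symmetry equality holds, and this forces $q_i'=\lambda\zeta_i/\|\zeta_i\|=q_i$ on the support.

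For (b), note that $z_R^{r+1}/|z_R^r|\to\xi:=(\|\zeta_i\|q_i)_{i\in R}\in Z_R$ and $0<\lambda=\langle q_R,\zeta\rangle\le|\xi|$. By \eqref{same} and the Cauchy--Schwarz inequality,
\[
\lambda'=\frac{\langle q_R',\xi\rangle}{|\xi|}=\frac{\langle q_R,\xi\rangle}{|\xi|}
=\frac{\sum_{i\in R}\|\zeta_i\|\|q_i\|^2}{\sum_{i\in R}\|\zeta_i\|\|q_i\|}
\ge\sum_{i\in R}\|\zeta_i\|\|q_i\|\ge\langle q_R,\zeta\rangle=\lambda .
\]
So both inequalities are equalities. On the support of $\zeta$, the first gives $\|q_i\|=\lambda$, and the second shows that $q_i$ is a positive multiple of $\zeta_i$.

\smallskip
\textbf{Step 4: The largest blocks.} By (a), equilibria with $R=\cI$ have only finitely many rates. If $V_\cI^r$ did not converge, Step 2 would allow us to choose $\theta>0$ strictly between its lower and upper limit and different from all these rates. Then $V_\cI^r\ge\theta>V_\cI^{r+1}$ for infinitely many $r$, and (b) would produce an equilibrium with rate $\theta$. Therefore $V_\cI^r\to\rho$ for some $\rho>0$.

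Let $\omega_1^r\ge\dots\ge\omega_n^r$ be the ordered norms $\|z_i^r\|$. Call an index $i$ \emph{$j$-dominant} along a subsequence if $\|z_i^r\|/\omega_j^r$ is bounded away from zero on it. Consider the following property.
\begin{itemize}
\item[$(D_j)$] There is a finite set $\Phi_j\subset\R^d$ such that, whenever $i$ is $j$-dominant along a subsequence, we have along this subsequence
\begin{equation}\label{dom}
q_i^r-\rho\,\frac{z_i^r}{\|z_i^r\|}\to0\qquad\text{and}\qquad\min_{\phi\in\Phi_j}\|q_i^r-\phi\|\to0 .
\end{equation}
\end{itemize}
To verify $(D_j)$, it is enough to show that every such subsequence has a further subsequence satisfying \eqref{dom}. For $j=1$ we pass to one on which (b) applies with $R=\cI$ and $\lambda=\lambda'=\rho$. A $1$-dominant index lies in the support of the resulting equilibrium, and by (a) its limit $q_i$ has only finitely many possible values. So $(D_1)$ holds.

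\smallskip
\textbf{Step 5: Passing to smaller blocks.} We show that $(D_j)$ implies either that some $q_i^r$ converges, or that $j<n$ and $(D_{j+1})$ holds. This will finish the proof.

Let $B^r$ be a set of $j$ indices with the largest norms $\|z_i^r\|$, and let $R^r:=\cI\setminus B^r$. Call $r$ a \emph{switch} if $B^{r+1}\ne B^r$. Along any subsequence with $i\in B^r\cap B^{r+1}$, applying \eqref{dom} at $r+1$ and at $r$ gives
\begin{equation}\label{slow}
q_i^{r+1}=\rho\,\frac{q_i^r}{\|q_i^r\|}+o(1)=q_i^r+o(1).
\end{equation}
Suppose that there are only finitely many switches, as is the case for $j=n$. For $i$ in the eventually constant set $B^r$, the sequence $q_i^r$ approaches a finite set and its increments tend to zero. Hence it converges.

Now suppose that there are infinitely many switches, and put $U^r:=V_{R^r}^r$. At a switch choose $k\in B^r\setminus B^{r+1}$ and $l\in B^{r+1}\setminus B^r$. Then
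\[
\frac{\omega_{j+1}^r}{\omega_j^r}\cdot\frac{\omega_{j+1}^{r+1}}{\omega_j^{r+1}}
\ge\frac{\|z_l^r\|}{\|z_k^r\|}\cdot\frac{\|z_k^{r+1}\|}{\|z_l^{r+1}\|}=\frac{\|q_k^r\|}{\|q_l^r\|}.
\]
The right-hand side is bounded away from zero by $(D_j)$ and Step 1. Both factors on the left are at most one, so
\begin{equation}\label{switch}
\omega_{j+1}^r/\omega_j^r\ \text{ and }\ \omega_{j+1}^{r+1}/\omega_j^{r+1}\ \text{ are bounded away from zero along the switches.}
\end{equation}
Along any subsequence on which $\omega_{j+1}^r/\omega_j^r$ is bounded away from zero, we have $U^r\to\rho$. To see this, pass to a further subsequence with $R^r=R$ and $z_R^r/|z_R^r|\to\zeta$. Every $i$ with $\zeta_i\ne0$ is $j$-dominant, so \eqref{dom} gives $U^r\to\rho|\zeta|=\rho$. By \eqref{switch}, both $U^r$ and $U^{r+1}$ therefore tend to $\rho$ along the switches.

Let $\mathcal E$ be the set of equilibria $(R,q,\zeta)$ with $q_i\in\Phi_j$ for all $i\notin R$. By (a), they have finitely many rates and finitely many values $q_i$ on their supports. Let $\Phi_{j+1}$ consist of these values and the elements of $\Phi_j$. By \eqref{dom} and \eqref{slow}, every infinite sequence of non-switches has a subsequence on which $R^r=R^{r+1}=R$, all limits in (b) exist, and $q_i=q_i'\in\Phi_j$ for $i\notin R$.

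We claim that $U^r\to\rho$. Otherwise $U^r$ does not converge, because $\rho$ is one of its accumulation points. Choose $\theta>0$ strictly between its lower and upper limit, different from $\rho$ and from all rates in $\mathcal E$. There are infinitely many $r$ with $U^r\ge\theta>U^{r+1}$, and only finitely many of them are switches since $\theta\ne\rho$. Then (b) produces an equilibrium in $\mathcal E$ with rate $\theta$, a contradiction.

Finally, let $i$ be $(j+1)$-dominant along a subsequence. If it is $j$-dominant along a further subsequence, then $(D_j)$ applies. Otherwise $\|z_i^r\|/\omega_j^r\to0$, and hence $\omega_{j+1}^r/\omega_j^r\to0$. For large $r$ in the subsequence we then have $i\in R^r$, and $r$ is not a switch by \eqref{switch}. Along a further subsequence, (b) yields an equilibrium $(R,q,\zeta)\in\mathcal E$ with rate $\rho$. Since $|z_R^r|\le n\,\omega_{j+1}^r$, we have $\zeta_i\ne0$. Thus $q_i^r\to\rho\zeta_i/\|\zeta_i\|\in\Phi_{j+1}$ and $z_i^r/\|z_i^r\|\to\zeta_i/\|\zeta_i\|$, which proves $(D_{j+1})$.
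\end{proof}

We are ready for the main result.

\begin{theorem}\label{main}
In the linear and in the affine model, for every dimension $K$ and every $L^{(0)}\in\cM$, Algorithm~\ref{alg} either stops at a critical point of $E$ or generates a sequence that converges to a critical point $\hat L$ of $E$. In the second case
\[
\sum_{r=0}^\infty\dist(L^{(r)},L^{(r+1)})<\infty,
\]
and there is $\beta>0$ such that
\[
\dist(L^{(r)},\hat L)=O(r^{-\beta}),\qquad E(L^{(r)})-E(\hat L)=O(r^{-1-2\beta}).
\]
\end{theorem}

\begin{proof}
Assume that the algorithm does not stop. By Lemma~\ref{descent}, $E(L^{(r)})$ decreases strictly to some $\hat E$. Put $e_r:=E(L^{(r)})-\hat E>0$. Lemma~\ref{loj} gives $\Delta_r=e_r-e_{r+1}\ge c\,e_r^{2-1/p}$ for large $r$. By the concavity of $s^{1/(2p)}$ and the convexity of $s^{1/p-1}$,
\begin{gather*}
\sqrt{\Delta_r}\le c^{-1/2}\Delta_r\,e_r^{1/(2p)-1}\le2p\,c^{-1/2}\big(e_r^{1/(2p)}-e_{r+1}^{1/(2p)}\big),\\
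e_{r+1}^{1/p-1}-e_r^{1/p-1}\ge(1-\tfrac1p)\,\Delta_r\,e_r^{1/p-2}\ge(1-\tfrac1p)\,c .
\end{gather*}
By Lemma~\ref{descent}, summing the first line shows that the sequence has finite length and converges to some $\hat L$ with $\dist(L^{(r)},\hat L)=O(e_r^{1/(2p)})$. Summing the second line gives $e_r=O(r^{-p/(p-1)})$. This proves the rates with $\beta=1/(2p-2)$.

It remains to show that $\hat L$ is critical. Quantities belonging to $L^{(r)}$ carry a superscript $r$, and those belonging to $\hat L$ a hat. We choose representatives with $(A^r,b^r)\to(\hat A,\hat b)$ and put $\cI:=\cK(\hat L)$. By Lemma~\ref{descent}, $v_i^r:=z_i^r-X_i^r\to\hat z_i$. The optimality of the step $X^r$ means that there are $u_i^r\in\cR(P^r)$ with
\begin{equation}\label{opt}
\sum_iu_i^r(t_i^r)^\tT=0,\qquad\sum_iu_i^r=0,
\end{equation}
where $u_i^r\in\partial\|\cdot\|(v_i^r)$ for $i\in\cJ(L^{(r)})$ and $u_i^r=v_i^r/\|z_i^r\|$ otherwise. In either case $u_i^r\to\hat z_i/\|\hat z_i\|$ for $i\notin\cI$.

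\smallskip
\textbf{Case 1}: Infinitely many iterates are anchors. For a fixed small $\tau>0$ and all large $r$ we have $\cI=\{i:\|z_i^r\|\le\tau\}$, and these data points lie in $\hat L$. So $\cI\subseteq\cJ(L^{(r)})$ at all late anchor iterates, and there $\|u_i^r\|\le1$ for $i\in\cI$. Passing to the limit in \eqref{opt} along a subsequence of these iterates gives condition iii) of Theorem~\ref{prop}.

\smallskip
\textbf{Case 2}: Only finitely many iterates are anchors. After discarding an initial segment we may assume that there is none. By Theorem~\ref{prop},
\[
q_i^r:=\frac{z_i^{r+1}}{\|z_i^r\|}=P^{r+1}u_i^r,\qquad i=1,\dots,N,
\]
so \eqref{opt} also holds with $q_i^r$ in place of $u_i^r$. For $i\notin\cI$ we have $q_i^r\to\hat z_i/\|\hat z_i\|$. Hence $\sum_{i\in\cI}q_i^r(t_i^r)^\tT$ converges, and in the affine model so does $\sum_{i\in\cI}q_i^r$. For $i\in\cI$ we have $y_i=\hat b+\hat A\hat t_i$, and therefore
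\begin{equation}\label{res}
t_i^r=(A^r)^\tT\hat A\,\hat t_i+(A^r)^\tT(\hat b-b^r),\qquad z_i^r=P^r\hat A\,\hat t_i+P^r(\hat b-b^r).
\end{equation}
Since $(A^r)^\tT\hat A\to I_K$, the first identity shows that $\sum_{i\in\cI}q_i^r\hat t_i^\tT$ converges. Thus $\langle q_\cI^r,z\rangle$ converges for every $z$ in the fixed subspace
\[
Z:=\{(M\hat t_i+m)_{i\in\cI}:\ M\in\R^{d,K},\ m\in\R^d\},
\]
where $m=0$ in the linear model. The second identity shows that $z_\cI^r\in Z$. By Lemma~\ref{quot}, each $q_i^r$ has a limit $\hat q_i$. These limits lie in $\cR(\hat P)$ and satisfy \eqref{bal} at $\hat L$. For $i\in\cI$ we have $\|z_i^{r+1}\|/\|z_i^r\|\to\|\hat q_i\|$ and $z_i^r\to0$, which forces $\|\hat q_i\|\le1$. So condition iii) holds again.
\end{proof}

The orthonormal bases converge too if they are updated by $A^{r+1}=(A^r+H)(I_K+H^\tT H)^{-1/2}$. This is the matrix with orthonormal columns closest to $A^r+H$, so $\|A^{r+1}-A^r\|\le2\|H\|=O(\sqrt{\Delta_r})$, which is summable. For $K=1$ these bases are the unit vectors of \cite{NNSS1}, so Theorem~\ref{main} contains the main theorem of that paper.

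The proof also identifies the quantity that replaces the factor $\|G\|/\alpha$ of Section~\ref{sec:lines}.

\begin{corollary}\label{rate}
Suppose that the sequence is infinite, contains only finitely many anchors, and converges to an anchor $\hat L$. Let $\cI=\cK(\hat L)$. Let $\gamma\le1$ be the minimum of $\max_{i\in\cI}\|u_i\|$ over all solutions of \eqref{bal} at $\hat L$ with $u_i=\hat z_i/\|\hat z_i\|$ for $i\notin\cI$. Then
\[
\lim_{r\to\infty}\frac{\sum_{i\in\cI}\|z_i^{r+1}\|}{\sum_{i\in\cI}\|z_i^r\|}=\gamma .
\]
If the data points in $\hat L$ span $\hat L$ (affinely, in the affine model), then $\dist(L^{(r)},\hat L)^{1/r}\to\gamma$.
\end{corollary}

\begin{proof}
Let $\rho:=\max_{i\in\cI}\|\hat q_i\|\in[\gamma,1]$. The blocks with $\|\hat q_i\|<\rho$ are $o(|z_\cI^r|)$, so the quotient tends to $\rho$. If $\rho>0$, let $\zeta\in Z$ be an accumulation point of $z_\cI^r/|z_\cI^r|$. Each nonzero $\zeta_i$ is a positive multiple of $\hat q_i$, and then $\|\hat q_i\|=\rho$. Every admissible $u$ satisfies $u_\cI-\hat q_\cI\perp Z$, so that
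\[
\rho=\langle\hat q_\cI,\zeta\rangle=\langle u_\cI,\zeta\rangle\le\max_{i\in\cI}\|u_i\|.
\]
Hence $\rho=\gamma$. Under the spanning assumption, \eqref{res} shows that $|z_\cI^r|$ is bounded above and below by positive multiples of $\|P^r\hat A\|+\|P^r(\hat b-b^r)\|$. Since $\|P^r-\hat P\|=\sqrt2\,\|P^r\hat A\|$, the same is true of $\dist(L^{(r)},\hat L)$.
\end{proof}

\section{Generic Initializations and Data}\label{sec:generic}

In this section we consider the linear model and the plain iteration $T$ from \eqref{ding}. The set $\cM_\cI:=\{L:\cK(L)=\cI\}$, if non-empty, is a manifold on which $E$ is smooth. Its tangent space at $L$ is $\{H\in T_L\cM:Ht_i=0\text{ for }i\in\cI\}$. Let $S_L$ be the positive definite operator on this space with
\[
\langle S_LH,H\rangle=\sum_{i\notin\cI}\frac{\|Ht_i\|^2}{\|z_i\|}.
\]
Let $T_\cI(L):=L_H$, where $H$ minimizes $\sum_{i\notin\cI}\|z_i-Ht_i\|^2/\|z_i\|$ over $T_L\cM_\cI$. In particular $T_\emptyset=T$.

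\begin{lemma}\label{lin}
Let $\hat L$ be a stationary point of $E|_{\cM_\cI}$ with Hessian $\cH$. Then $DT_\cI(\hat L)=\mathrm{Id}-S_{\hat L}^{-1}\cH$, and all eigenvalues of this operator are real and positive.
\end{lemma}

\begin{proof}
The step is $H=-S_L^{-1}\nabla(E|_{\cM_\cI})(L)$, which gives the formula. For $H\in T_{\hat L}\cM_\cI$, stationarity and \eqref{maj} yield $F_{\hat L}(H)\le E(\hat L)+\frac12\langle S_{\hat L}H,H\rangle$. By \eqref{gap}, $E(\hat L_H)\le F_{\hat L}(H)-c\|H\|^2$ for some $c>0$ and all small $H$. Hence $S_{\hat L}-\cH$ is positive definite.
\end{proof}

Part 2 of the next theorem follows the scheme for avoiding saddle points in \cite{Lee}. That scheme needs a smooth map, which we obtain near an anchor by treating the small distances as independent variables.

\begin{theorem}\label{generic}
Consider the linear model.
\begin{enumerate}
\item For almost every $L^{(0)}$, no iterate of $T$ is an anchor. In particular, the iteration \eqref{ding} is well defined and converges to a critical point of $E$.
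\item For almost all $(y_1,\dots,y_N)\in(\R^d)^N$, $N\ge d$, the following holds for almost every $L^{(0)}$. The limit $\hat L$ is a strict local minimizer of $E$, and $\dist(L^{(r)},\hat L)=O(\kappa^r)$ for some $\kappa<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The map $T$ is real analytic on $\cM\setminus\cA$. We show that $DT$ is invertible at some point of each connected component. Then it is invertible almost everywhere, so preimages of null sets under $T$ are null sets. As $\cA$ is a null set, the claim follows from Theorem~\ref{main}.

Let $K\le d-2$. Then $\cA$ is a finite union of closed submanifolds of codimension $d-K\ge2$, so $\cM\setminus\cA$ is connected. At an anchor, the one-sided derivatives of $E$ in the directions $H$ and $-H$ add up to $2\sum_{k\in\cK(L)}\|Ht_k\|$, which is positive for suitable $H$. Hence a global maximizer of $E$ is not an anchor. By Lemma~\ref{lin}, $DT$ is invertible there.

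Let $K=d-1$. Then $T(\nu^\perp)=(C_{\nu^\perp}^{-1}\nu)^\perp$. A component has the form $\{\nu^\perp:\nu\in\Gamma\}$, where $\Gamma$ is an open cone defined by prescribing the signs of all $\langle y_i,\nu\rangle$. For $\mu\in\Gamma$, the function
\[
\nu\mapsto\tfrac12\|\nu\|^2-\sum_i|\langle y_i,\mu\rangle|\log|\langle y_i,\nu\rangle|
\]
tends to $+\infty$ at the boundary of $\Gamma$ and at infinity. Its minimizer $\nu\in\Gamma$ satisfies $\nu=\sum_iy_i\langle y_i,\mu\rangle/|\langle y_i,\nu\rangle|$, which implies $T(\nu^\perp)=\mu^\perp$. So the image of the component has positive measure, and by Sard's theorem $DT$ is invertible somewhere on the component.

\smallskip
2. \textbf{Generic data.} We may assume that any $d$ data points are linearly independent. Then $\cI=\cK(L)$ always has at most $K$ elements, and the $t_i$, $i\in\cI$, are linearly independent. So there is a unique decomposition
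\[
G:=\sum_{i\notin\cI}\frac{z_it_i^\tT}{\|z_i\|}=G_0-\sum_{i\in\cI}u_it_i^\tT,\qquad G_0\in T_L\cM_\cI,\quad u_i\in L^\perp .
\]
Here $-G_0$ is the gradient of $E|_{\cM_\cI}$, and $L$ is critical if and only if $G_0=0$ and $\|u_i\|\le1$ for $i\in\cI$.

Fix $\cI$ and $(y_i)_{i\in\cI}$. Moving the other data points parallel to $L$ changes their $t_i$ arbitrarily and preserves their $z_i$, which span $L^\perp$. For fixed $L$, the map $(y_i)_{i\notin\cI}\mapsto G\in T_L\cM$ is therefore a submersion. By the parametric transversality theorem \cite[Ch.~2]{GP}, for almost all $(y_i)_{i\notin\cI}$ the section $L\mapsto G$ over $\cM_\cI$ is transversal to the submanifolds
\[
\{G_0=0\},\qquad\{G_0=0,\ u_i=0\},\qquad\{G_0=0,\ \|u_i\|=1\},\qquad i\in\cI .
\]
Those of the last two types have codimension larger than $\dim\cM_\cI$ and are thus not met. By Fubini's theorem, for almost all data every critical point $\hat L$ satisfies, with $\cI=\cK(\hat L)$,
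\begin{equation}\label{nondeg}
\cH\text{ is invertible},\qquad0<\|\hat u_i\|<1\quad\text{for }i\in\cI .
\end{equation}
The critical points are then isolated within each $\cM_\cI$. As they form a semi-algebraic set, there are finitely many. Fix such data and a critical point $\hat L$.

\smallskip
\textbf{A smooth extension.} For $(L,w)\in\cM\times\R^\cI$ near $(\hat L,0)$, consider the square linear system
\[
z_i-Ht_i=w_iu_i\quad(i\in\cI),\qquad\sum_{i\in\cI}u_it_i^\tT+\sum_{i\notin\cI}\frac{(z_i-Ht_i)t_i^\tT}{\|z_i\|}=0
\]
for $H\in T_L\cM$ and $u_i\in L^\perp$. At $(\hat L,0)$ it is solved by $H=0$, $u_i=\hat u_i$. It is non-singular there: in the homogeneous system $Ht_i=0$ for $i\in\cI$, so pairing the last equation with $H$ gives $\langle S_{\hat L}H,H\rangle=0$, whence $H=0$ and $u_i=0$. The solution thus depends smoothly on $(L,w)$. With the projector $P'$ of $L_H$, define
\[
\tilde T(L,w):=\big(L_H,\ (w_i\|P'u_i\|)_{i\in\cI}\big).
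\]
Since $\hat u_i\ne0$, this map is smooth near its fixed point $(\hat L,0)$ and preserves the positivity of $w$. With $w(L):=(\|z_i(L)\|)_{i\in\cI}$, the condition \eqref{opt} and Theorem~\ref{prop} give
\[
\tilde T(L,w(L))=\big(T(L),w(T(L))\big)\qquad\text{for }L\notin\cA\text{ near }\hat L .
\]

Locally, $\tilde T$ maps $\cM\times\{0\}$ into $\cM_\cI\times\{0\}$, on which it acts as $T_\cI$. Hence $D:=D\tilde T(\hat L,0)$ is block triangular. Its eigenvalues are the numbers $\|\hat u_i\|$, possibly zero, and those of $\mathrm{Id}-S_{\hat L}^{-1}\cH$. By \eqref{nondeg} and Lemma~\ref{lin}, they are non-negative and different from one.

\smallskip
\textbf{Case 1}: $\cH$ has no negative eigenvalue. Then all eigenvalues of $D$ lie in $[0,1)$, and $\tilde T$ is a contraction near $(\hat L,0)$ in a suitable norm. The iterates of every non-anchor $L$ near $\hat L$ converge linearly to $\hat L$, so $E(L)\ge E(\hat L)$. By continuity $\hat L$ is a local minimizer. It is strict because there are only finitely many critical points.

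\smallskip
\textbf{Case 2}: $\cH$ has a negative eigenvalue. Then $D$ has an eigenvector $(W,0)$, $W\in T_{\hat L}\cM_\cI$, with eigenvalue larger than one. In a chart, split vectors $x=x_s+x_u$ into their stable and unstable parts. Choose a norm $\max(\|x_s\|,\|x_u\|)$ and $\eta>0$ such that $\|Dx_s\|\le\|x_s\|$ and $\|Dx_u\|\ge(1+2\eta)\|x_u\|$. Let $\mathcal U$ be a bounded neighborhood of the fixed point on which $\tilde T-D$ is $\eta$-Lipschitz. If the difference of two distinct points of $\mathcal U$ lies in the cone $\|x_u\|\ge\|x_s\|$, then so does the difference of their images, and its norm grows by at least the factor $1+\eta$. Hence their orbits cannot both stay in $\mathcal U$.

The rotations $O_\tau:=\exp\big(\tau(W\hat A^\tT-\hat AW^\tT)\big)$ fix every $y_i$ with $i\in\cI$, so $w(O_\tau L)=w(L)$. The flow $L\mapsto O_\tau L$ has velocity $W$ at $\hat L$. In a small flow box around $\hat L$, any two points $L,L'$ on the same flow line therefore give points $(L,w(L))$ and $(L',w(L'))$ of $\mathcal U$ whose difference lies in the cone. Thus the Borel set $\mathcal N$ of all $L$ whose orbit under $T$ avoids $\cA$ and stays in the box meets each flow line at most once. By Fubini's theorem it is a null set. By the proof of part 1, so is $\bigcup_rT^{-r}(\mathcal N)$, which contains all initializations from which \eqref{ding} converges to $\hat L$.

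Since there are finitely many critical points, almost every initialization leads to Case 1.
\end{proof}

\section{Conclusions}\label{sec:concl}

The convergence theorem for the Weiszfeld-like algorithm extends from lines through the origin to linear and affine subspaces of any dimension, with no condition on the accumulation points. In general the step at an anchor is a convex problem without a closed-form solution, but in the linear model it is needed only for a null set of initializations. The exponent $\beta$ in Theorem~\ref{main} is not explicit, and it would be useful to know its worst value for given $d$ and $N$. We have proved Theorem~\ref{generic} only for the linear model, and none of our results asserts that the limit is a global minimizer.

\end{document}
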